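# A One-Step Convergence Proof for History-Gradient Batch Size Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

AbaSVRG and AbaSPIDER (Ji et al., 2020) choose the outer batch size of each epoch from the stochastic gradients of the epoch before. Existing convergence proofs handle this lag by bounding the error at every iteration and accumulating the bounds through both loops. We show that it suffices to analyze one step, the one taken at the output index. Because that index is uniform, the previous epoch, the current epoch and the current step have the same mean squared stochastic gradient, up to a boundary term. The step therefore satisfies a classical relative error condition, and one application of smoothness finishes the proof. This gives the main theorem of Ji et al. on its whole parameter range, with smaller constants and no auxiliary lemmas. The same argument covers the recursive and policy gradient variants.

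## 1 Introduction

Variance reduced methods such as SVRG (Johnson & Zhang, 2013), SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018; Wang et al., 2019) begin each epoch with an accurate gradient estimate. Much of this accuracy is wasted while the gradient is still large, so it is natural to let the batch grow during the run.

The growth can follow a fixed schedule (Friedlander & Schmidt, 2012). It can also be governed by a *norm test*, which requires the error of a gradient estimate to be at most a fraction of its norm (Carter, 1991; Byrd et al., 2012; De et al., 2017). The norm test makes convergence easy to prove, but it involves an estimate that is not yet available when the batch size is chosen. Ji et al. (2020) use the estimates of the previous epoch instead. An individual step may then fail the test, and their analysis compensates by tracking how errors pass between iterations and between epochs.

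Our observation is that *the step at a uniformly random time still passes the norm test in mean square*, up to an additive term of order $\epsilon$. The algorithm returns the iterate at just such a time, so no other step needs to be examined.

### 1.1 Our Contributions

**A one-step analysis.** We prove the main result of Ji et al. (2020), their Theorem 1 on AbaSVRG. The complete proof is Appendix A.1. Both the original analysis and the sharper one of Han & Gao (2020) start from a lemma of the form

$$
\mathbb E_{0,s}\|v_t^s-\nabla f(x_t^s)\|^2\le \frac{\eta^2L^2t}{B}\sum_{i<t}\mathbb E_{0,s}\|v_i^s\|^2+\frac{\sigma^2 I_{(N_s<n)}}{N_s},
$$

where $\mathbb E_{0,s}$ conditions on the start of epoch $s$. Our proof is simpler in the following ways.

- It needs no such bound in terms of the history. The triple sum over $s,t,i$ that the lemma produces never appears, and neither does an epochwise descent inequality or a Lyapunov function.
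- It controls both sources of error by the statistic $\beta_s$ that the algorithm already computes. The value $\beta_s$ bounds the error of the outer batch, and $\beta_{s+1}$ bounds the distance traveled during the epoch. At the output index, both reduce to the single number $\mathbb E\|v\|^2$, which then cancels.
- It bounds the true gradient directly. Ji et al. first bound the stochastic gradients and then make a second pass through the nested sums to convert that bound.

The elementary tools are the usual ones: smoothness, the variance of a sample mean, and Cauchy–Schwarz. Our contribution is the reduction to one step.

**One argument for four algorithms.** Changing the error estimate gives the theorem for AbaSPIDER. It also gives the theorems for AbaSVRPG and AbaSPIDER-PG, in terms of the constants $L$ and $Q$ with which they are stated. We do not treat the supplementary results of Ji et al. on the PL condition and on SGD.

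### 1.2 Related Work

**Batch sizes chosen from the history.** The closest work, and the simplest earlier analysis we know, is that of Han & Gao (2020) on Riemannian manifolds. In the Euclidean case, their Theorem 2 has the stepsize condition (3) below and gives $2\Delta/(\eta K)+\epsilon/2$ for $\alpha\ge4$. The improved constants in our Theorem 1 are therefore essentially theirs. Jin et al. (2025) analyze ADMM versions through merit functions. For SGD with a lagged sample size, Jastrzębski (2026) uses a Lyapunov function that adds the variance tolerance to the objective.

**Analyses of variance reduction.** Reddi et al. (2016) treat nonconvex SVRG with a recursively weighted Lyapunov function, and Li & Li (2018) give a more direct argument. The form of the descent inequality that we use, (10), is taken from Li (2019) and Li et al. (2021, Lemma 2). Ji et al. also use it in their PL analysis. The martingale decomposition in Appendix A.2 is that of Nguyen et al. (2017) and Fang et al. (2018).

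**Random indices.** We follow Ghadimi & Lan (2013) in measuring stationarity at a random iterate. Lei et al. (2017) obtain one-step relations at a random time by giving each epoch a geometric length. We use a similar idea with the uniform index already present in the algorithm. The approximate shift invariance of a uniform time is classical, as in the Krylov–Bogolyubov averaging argument.

**Notations.** We write $[n]=\{1,\dots,n\}$. For a family $(a_i)$ and a batch $\mathcal I$ of indices, $a_{\mathcal I}$ is the average of $a_i$ over $\mathcal I$, counted with multiplicity.

## 2 Batch Size Adaptation for Finite-Sum Optimization

The problem is

$$
\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{P}
$$

where the $f_i$ are differentiable and need not be convex.

### 2.1 The Algorithms

Fix a point $x_0^1=x_0$, positive integers $S,m,B$, and positive numbers $\eta,\epsilon,c_\beta,c_\epsilon,\beta_1$. Let $\sigma^2$ be the variance bound in Assumption 1 below. Epoch $s=1,\dots,S$ runs as follows.

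1. Draw $\mathcal N_s\subseteq[n]$ uniformly without replacement, of size
$$
N_s=\min\big\{\lceil c_\beta\sigma^2/\beta_s\rceil,\ \lceil c_\epsilon\sigma^2/\epsilon\rceil,\ n\big\}. \tag{1}
$$
The first entry is read as $\infty$ if $\beta_s=0$.

2. For $t=0,\dots,m-1$, draw a fresh batch $\mathcal B_t$ of $B$ independent uniform indices and set $x_{t+1}^s=x_t^s-\eta v_t^s$. **AbaSVRG** uses
$$
v_t^s=\nabla f_{\mathcal B_t}(x_t^s)-\nabla f_{\mathcal B_t}(x_0^s)+\nabla f_{\mathcal N_s}(x_0^s).
$$
**AbaSPIDER** uses $v_0^s=\nabla f_{\mathcal N_s}(x_0^s)$ and, for $t\ge1$,
$$
v_t^s=\nabla f_{\mathcal B_t}(x_t^s)-\nabla f_{\mathcal B_t}(x_{t-1}^s)+v_{t-1}^s .
$$

3. Set $x_0^{s+1}=x_m^s$ and
$$
\beta_{s+1}=\frac1m\sum_{t=0}^{m-1}\|v_t^s\|^2. \tag{2}
$$

After $K=Sm$ steps the algorithm returns $x_\zeta=x_t^s$, where $\zeta=(s,t)$ is uniform on $[S]\times\{0,\dots,m-1\}$ and independent of the run.

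### 2.2 Assumptions and Definitions

The hypotheses are those of Ji et al. (2020).

**Assumption 1.** There are constants $L,\sigma>0$ such that:

1. every $\nabla f_i$ is $L$-Lipschitz;
2. $f^*:=\inf f$ is finite;
3. $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

We put $\Delta=f(x_0)-f^*$ and call the output *$\epsilon$-accurate* if $\mathbb E\|\nabla f(x_\zeta)\|^2\le\epsilon$. Complexity is the number of component gradients evaluated. In complexity bounds we take $\epsilon\le1$, write $M=\min\{n,\epsilon^{-1}\}$, and regard $L,\Delta,\sigma,c_\epsilon$ as constants.

### 2.3 Convergence Analysis for AbaSVRG

Let $x$ and $v$ be the iterate and the gradient estimate at the output index $(s,t)$. The mean squared error of $v$ is controlled by $\mathbb E\beta_s$ and $\mathbb E\beta_{s+1}$. Since $t$ is uniform, $\mathbb E\beta_{s+1}=\mathbb E\|v\|^2$. Since $s$ is uniform, replacing $\beta_{s+1}$ by $\beta_s$ raises the mean by at most $\beta_1/S$. These two facts give the norm test

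$$
\mathbb E\|v-\nabla f(x)\|^2\le(1-L\eta)\,\mathbb E\|v\|^2+\frac{2\epsilon}{\alpha}
$$

under the conditions of the following theorem.

**Theorem 1.** *Let Assumption 1 hold, and let $c_\beta,c_\epsilon\ge\alpha>0$ and $\beta_1\le\epsilon S$. Put $\rho=\eta^2L^2m^2/B$ and suppose that*

$$
\phi:=\frac12\Big(1-\frac1\alpha-L\eta-\rho\Big)\ge0. \tag{3}
$$

*Then AbaSVRG satisfies*

$$
\mathbb E\|\nabla f(x_\zeta)\|^2\le\frac{2\Delta}{\eta K}+\frac{2\epsilon}{\alpha}. \tag{4}
$$

*In particular, if $\phi>0$ and $\psi:=2\rho+2/\alpha+2$, then*

$$
\mathbb E\|\nabla f(x_\zeta)\|^2\le\frac{\psi\Delta}{\phi\eta K}+\frac{\psi\epsilon}{\phi\alpha}+\frac{4\epsilon}{\alpha}. \tag{5}
$$

Statement (5) is Theorem 1 of Ji et al. (2020), with the same hypotheses and constants.

**Corollary 1.** *In Theorem 1, take $\alpha=4$, $\eta=1/(4L)$ and $B=m^2$. The output is $\epsilon$-accurate once $K\ge16L\Delta/\epsilon$. For $m=\lceil M^{1/3}\rceil$, the complexity is $\mathcal O(\epsilon^{-1}M^{2/3})$.*

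Two remarks concern condition (3).

First, the random index allows a larger stepsize at no extra cost. Cauchy–Schwarz gives $\|x_t^s-x_0^s\|^2\le\eta^2tm\beta_{s+1}$, and $t$ is independent of $\beta_{s+1}$ with mean $(m-1)/2$. Using this in place of (8) proves Theorem 1 with $\rho=\eta^2L^2m(m-1)/(2B)$.

Second, (3) forces $\alpha>1$, as does the original condition $\phi>0$. A remark in Section 2.3 of Ji et al. proposes $\alpha=0.5$, which lies outside their theorem. Appendix A.4 shows that convergence can fail for every $\alpha<1$.

### 2.4 Convergence Analysis for AbaSPIDER

For the recursive estimator, $\rho$ is smaller by a factor of $m$.

**Theorem 2.** *Under the hypotheses of Theorem 1 with $\rho=\eta^2L^2m/B$, AbaSPIDER satisfies (4). In particular, if $\phi>0$ and $\psi:=2\rho+2/\alpha+2$, then*

$$
\mathbb E\|\nabla f(x_\zeta)\|^2\le\frac{\psi\Delta}{\phi\eta K}+\frac{\psi\epsilon}{2\phi\alpha}+\frac{4\epsilon}{\alpha}.
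$$

The last statement is Theorem 2 of Ji et al. (2020).

**Corollary 2.** *In Theorem 2, take $\alpha=4$, any $B\le\sqrt M$, $m=\lceil M/B\rceil$ and $\eta=\frac1{4L}\sqrt{B/m}$. An $\epsilon$-accurate output is obtained with complexity $\mathcal O(\epsilon^{-1}M^{1/2})$.*

## 3 Batch Size Adaptation for Policy Gradient

### 3.1 Problem Formulation and Algorithms

A policy parameter $\theta\in\mathbb R^d$ induces a law $p(\cdot|\theta)$ on trajectories $\tau$. The aim is to maximize the expected reward $J(\theta)$. Given a trajectory gradient $g(\tau|\theta)$, define the importance-weighted difference

$$
D(\tau|\theta,\theta')=g(\tau|\theta)-\frac{p(\tau|\theta')}{p(\tau|\theta)}\,g(\tau|\theta').
$$

Ji et al. (2020) add their batch size rule to the methods of Papini et al. (2018) and Xu et al. (2020). The steps $\theta_{k+1}=\theta_k+\eta v_k$, for $k=0,\dots,K$, are grouped into epochs of length $m$, the last of which may be incomplete. Step $k$ uses fresh independent trajectories from $p(\cdot|\theta_k)$.

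Let $\beta_1=0$, and let $m\beta_{s+1}$ be the sum of $\|v_k\|^2$ over epoch $s$. At the first step of epoch $s$, $v_k$ is the average of $g(\tau|\theta_k)$ over

$$
N_s=\Big\lceil\frac{\alpha\sigma^2}{\lambda\beta_s+\epsilon}\Big\rceil
$$

trajectories. Here $\alpha,\lambda,\epsilon>0$, and $\lambda$ is the parameter that Ji et al. call $\beta$. At every other step,

$$
v_k=v_j+\frac1B\sum_{i=1}^B D(\tau_i|\theta_k,\theta_j),
$$

where $j$ is the first index of the epoch for **AbaSVRPG** and $j=k-1$ for **AbaSPIDER-PG**. The output is $\theta_\xi$, with $\xi$ uniform on $\{0,\dots,K\}$ and independent of the run.

### 3.2 Assumptions

**Assumption 2.** The laws $p(\cdot|\theta)$ are mutually absolutely continuous, and $J^*:=\sup J$ is finite. There are constants $L,\sigma,Q>0$ such that, for all $\theta,\theta'$ and $\tau\sim p(\cdot|\theta)$:

1. $\nabla J$ is $L$-Lipschitz;
2. $g(\tau|\theta)$ has mean $\nabla J(\theta)$ and variance at most $\sigma^2$;
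3. $\mathbb E\|D(\tau|\theta,\theta')\|^2\le Q\|\theta-\theta'\|^2$.

Items 1 and 3 are the defining properties of the constants $L$ and $Q$ in Theorems 3 and 4 of Ji et al. We list them as hypotheses because bounds on the reward and on the derivatives of the log-policy do not by themselves make $Q$ finite. For example, consider one decision between rewards $1$ and $0$, where reward $1$ is chosen with probability $q=(1+e^{-\theta})^{-1}$. The REINFORCE gradient gives $\mathbb E|D(\tau|\theta,0)|^2=q\,(1-q-\frac1{4q})^2$, which grows exponentially as $\theta\to-\infty$.

### 3.3 Convergence Analysis for AbaSVRPG and AbaSPIDER-PG

**Theorem 3.** *Let Assumption 2 hold. Put $\rho=Q\eta^2m^2/B$ for AbaSVRPG and $\rho=Q\eta^2m/B$ for AbaSPIDER-PG. If $L\eta+\rho+\lambda/\alpha\le1$, then*

$$
\mathbb E\|\nabla J(\theta_\xi)\|^2\le\frac{2(J^*-J(\theta_0))}{\eta(K+1)}+\frac\epsilon\alpha .
$$

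Ji et al. choose $\eta=1/(2L)$, $\alpha=48$ and $\lambda=6$. Their values of $m$ and $B$ satisfy $m^2/B=L^2/Q$ for AbaSVRPG and $m/B=L^2/Q$ for AbaSPIDER-PG. In both cases $L\eta+\rho+\lambda/\alpha=\frac12+\frac14+\frac18<1$, so

$$
\mathbb E\|\nabla J(\theta_\xi)\|^2\le\frac{4L\,(J^*-J(\theta_0))}{K+1}+\frac{\epsilon}{48}.
$$

This implies the bounds of their Theorems 3 and 4, which have $88L$ and $40L$ in place of $4L$, and $\epsilon/2$ in place of $\epsilon/48$.

## 4 Conclusion

A batch size computed from the previous epoch enforces the norm test at the output index, in mean square and up to $\mathcal O(\epsilon)$. The lag costs only the boundary term $\beta_1/S$. The convergence of AbaSVRG and its three variants thus follows from the analysis of a single inexact gradient step.

---

# Technical Proofs

## A Proofs for Results in Section 2

### A.1 Proof of Theorem 1

The output index $(s,t)$ is independent of the run, so we may draw it first. Write $x=x_t^s$, $v=v_t^s$ and $y=x_0^s$. The expectation $\mathbb E$ is over both the index and the run, which have finitely many outcomes.

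**The lag.** We have

$$
\mathbb E\beta_{s+1}=\mathbb E\|v\|^2,\qquad
\mathbb E[\beta_s-\beta_{s+1}]\le\frac{\beta_1}{S}\le\epsilon,\qquad
\mathbb E[f(x)-f(x-\eta v)]\le\frac\Delta K. \tag{6}
$$

The first relation is definition (2), since $t$ is uniform. The other two hold because the average decrement of a sequence is its total decrease divided by the number of steps, while $\beta_{S+1}\ge0$ and $f\ge f^*$.

**The error.** Let $h_i=\nabla f_i-\nabla f$, so that $\sum_i h_i=0$ and

$$
v-\nabla f(x)=h_{\mathcal N_s}(y)+\big[h_{\mathcal B_t}(x)-h_{\mathcal B_t}(y)\big]. \tag{7}
$$

Condition on everything drawn before $\mathcal N_s$. If $N_s=n$, the first term of (7) vanishes. Otherwise, expand its squared norm. The cross terms have nonpositive mean, because $\sum_{i\ne j}\langle h_i,h_j\rangle=-\sum_i\|h_i\|^2$. Its mean square is therefore at most $\sigma^2/N_s$, and $\sigma^2/N_s\le(\beta_s+\epsilon)/\alpha$ by (1).

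Now condition on everything drawn before $\mathcal B_t$. The first term of (7) is fixed, and the bracket is an average of $B$ independent centered vectors. Each is the centered version of $\nabla f_i(x)-\nabla f_i(y)$, so it has mean square at most $L^2\|x-y\|^2$. The bracket thus adds at most $L^2\|x-y\|^2/B$ to the mean square of (7). On every outcome, Cauchy–Schwarz gives

$$
\frac{L^2}{B}\|x-y\|^2\le\frac{L^2\eta^2}{B}\Big(\sum_{j=0}^{m-1}\|v_j^s\|\Big)^2\le\rho\,\beta_{s+1}. \tag{8}
$$

Taking full expectations and using (6) and (3), we obtain the norm test

$$
\mathbb E\|v-\nabla f(x)\|^2\le\frac{\mathbb E\beta_s+\epsilon}{\alpha}+\rho\,\mathbb E\beta_{s+1}\le(1-L\eta)\,\mathbb E\|v\|^2+\frac{2\epsilon}{\alpha}. \tag{9}
$$

**The step.** Since $\nabla f$ is $L$-Lipschitz, $f(x-\eta v)\le f(x)-\eta\langle\nabla f(x),v\rangle+\frac{L\eta^2}{2}\|v\|^2$. Equivalently,

$$
\|\nabla f(x)\|^2\le\frac2\eta\big[f(x)-f(x-\eta v)\big]+\|v-\nabla f(x)\|^2-(1-L\eta)\|v\|^2. \tag{10}
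$$

By (6) and (9), the right side has expectation at most $2\Delta/(\eta K)+2\epsilon/\alpha$. This is (4). If $\phi>0$, then $\phi<\frac12$ and $\psi>2$, so (5) follows. ∎

### A.2 Proof of Theorem 2

Keep the notation of Appendix A.1. For AbaSPIDER, the bracket in (7) is replaced by

$$
\sum_{j=1}^{t}\big[h_{\mathcal B_j}(x_j^s)-h_{\mathcal B_j}(x_{j-1}^s)\big].
$$

Given everything drawn before $\mathcal B_j$, all earlier terms are fixed, and the $j$th term is centered with mean square at most $L^2\eta^2\|v_{j-1}^s\|^2/B$. The mean squares therefore add. In place of (8) we use

$$
\frac{L^2\eta^2}{B}\sum_{j=1}^t\|v_{j-1}^s\|^2\le\frac{L^2\eta^2m}{B}\,\beta_{s+1}=\rho\,\beta_{s+1}. \tag{11}
$$

Thus (9) holds, and (10) gives (4). The second statement follows from $\psi/\phi>4$. ∎

### A.3 Proof of Corollaries 1 and 2

In both cases $L\eta\le\frac14$, $\rho=\frac1{16}$ and $\alpha=4$, so (3) holds. By (4), the output is $\epsilon$-accurate when $K\ge4\Delta/(\eta\epsilon)$. This takes at most $1+4\Delta/(\eta m\epsilon)$ epochs, each costing at most $N_s+2mB=\mathcal O(M)$ gradients. We have $4L\eta m\ge M^{1/3}$ in Corollary 1 and $4L\eta m\ge M^{1/2}$ in Corollary 2. Since $1\le M\le\epsilon^{-1}$, the stated complexities follow. ∎

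### A.4 Failure of Convergence for $\alpha<1$

Let $c_\beta=c_\epsilon=\alpha\in(0,1)$ and $\delta=1-\sqrt\alpha$. Take $d=1$ and $n=2$, define $f$ by $f(0)=0$ and $f'(x)=\max\{-\delta,\min\{x,\delta\}\}$, and set $f_{1,2}(x)=f(x)\pm x$. Assumption 1 holds with $L=\sigma=1$. Let $\beta_1=1$, which satisfies $\beta_1\le\epsilon S$ whenever $S\ge1/\epsilon$.

If $\beta_s\ge\alpha$, then $N_s=1$ and both algorithms have $v_t^s=f'(x_t^s)\pm1$. Hence $|v_t^s|\ge\sqrt\alpha$ and $\beta_{s+1}\ge\alpha$. By induction, every step has length at least $\eta\sqrt\alpha$. Of any two consecutive iterates, one therefore has $|f'|\ge\kappa:=\min\{\delta,\eta\sqrt\alpha/2\}$. It follows that $\mathbb E|f'(x_\zeta)|^2\ge\kappa^2/3$ for all $K\ge2$ and all $\epsilon>0$.

## B Proofs for Results in Section 3

### B.1 Proof of Theorem 3

By a change of measure, $D(\tau|\theta,\theta')$ has mean $\nabla J(\theta)-\nabla J(\theta')$. The error $v_k-\nabla J(\theta_k)$ is therefore the error of the outer batch plus mini-batch errors, each centered given the earlier draws. AbaSVRPG has at most one mini-batch term, as in (7). AbaSPIDER-PG has one for each inner step of the current epoch, as in Appendix A.2.

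The outer error has conditional mean square at most $\sigma^2/N_s\le(\lambda\beta_s+\epsilon)/\alpha$. A mini-batch error for the pair $(\theta,\theta')$ has conditional mean square at most $Q\|\theta-\theta'\|^2/B$. Together with the Lipschitz continuity of $\nabla J$, these bounds show by induction that all $\theta_k$ and $v_k$ are square integrable.

Let $s$ be the epoch containing $\xi$. Each epoch is selected with probability at most $m/(K+1)$, and $\beta_1=0$. Summing over the epochs $r$ gives

$$
\max\{\mathbb E\beta_s,\ \mathbb E\beta_{s+1}\}\le\frac{m}{K+1}\sum_r\mathbb E\beta_{r+1}=\mathbb E\|v_\xi\|^2 .
$$

Using (8) or (11) with $Q$ in place of $L^2$, we obtain

$$
\mathbb E\|v_\xi-\nabla J(\theta_\xi)\|^2\le\frac{\lambda\,\mathbb E\beta_s+\epsilon}{\alpha}+\rho\,\mathbb E\beta_{s+1}\le(1-L\eta)\,\mathbb E\|v_\xi\|^2+\frac\epsilon\alpha .
$$

As in (6), $\mathbb E[J(\theta_{\xi+1})-J(\theta_\xi)]\le(J^*-J(\theta_0))/(K+1)$. Taking expectations in (10) with $f=-J$, $x=\theta_\xi$ and $v=-v_\xi$ proves the theorem. ∎
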